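# Risk-Calibrated Causal Extrapolation without an Outcome Model under Random Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many weak confounders can separate treated and control populations so completely that causal inference appears to require an outcome model. We show that it does not when the selection coefficients are random. Let the treated population be an exponential tilt of the control population, with independent $N(0,t)$ coefficients that do not depend on the response surfaces. Let the $p$ control covariates satisfy a smoothed log-Sobolev inequality, and hold out $m$ controls. When $t^2(p+m)\to0$, we construct intervals for the average treatment effect on the treated whose coverage, averaged over the selection coefficients, is asymptotically exact. This holds for every response surface and every outcome learner with bounded sixth residual moments and nondegenerate noise. No sparsity, consistent fit or known covariance is needed, and $p$ may exceed the sample size. With ridge regression in the proportional regime, the same interval is also exact under a Gaussian random-effects outcome model with a fixed shift. A suitable sample split then attains the oracle risk when the shift diverges. For Gaussian covariates, bounded outcomes and comparable group sizes $n$ with $\log n=o(\sqrt p)$, consistent estimation under random selection has a sharp threshold. In the isotropic case it lies at Mahalanobis distance $(4p\log n)^{1/4}$.

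## 1 Introduction

In genomic screens and health-record studies, treatment is often associated with many covariates, each only weakly. These associations accumulate, and the treated and control populations can become nearly disjoint (D'Amour et al., 2021). Weighting can then no longer reach the treated population. The analyst extrapolates with an outcome model, and the reported uncertainty depends on that model being right.

Yang, Lei, Chen and Du (2026) calibrate this uncertainty for ridge-augmented balancing. They take the dimension $p$ proportional to the number $n_0$ of controls, and a squared mean shift of order $pn_0^{-\eta}$ with $\eta\in[0,1]$. Under a linear outcome model with isotropic random coefficients, they obtain prediction intervals of width $n_0^{-\eta/2}$ for the counterfactual mean. Their coverage is an average over response surfaces. They leave open inference for the average treatment effect on the treated (ATT), dependent features, and approximation error.

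Removing the outcome model meets two obstacles. *First*, for a fixed Gaussian shift beyond Mahalanobis distance $\sqrt{2\log n_0}$, a bounded response can be changed on almost all of the target without changing any observed control outcome. *Second*, even for a linear response, the worst-case error of a unit linear contrast is polynomially larger than $n_0^{-1/2}$ when $p/n_0$ stays above one and the covariance is unknown (Lu, 2026). Short intervals therefore require some averaging or further structure.

We average over the selection mechanism and keep the response surfaces fixed and unrestricted. Although each target population may be far from the source, the average target is close to it. It is reached by weights that depend only on a unit's distance from the control mean. The remaining error is Gaussian, and its variance can be estimated.

### 1.1 Contribution

There are four main results. All use the covariate condition in Assumption 1, which allows dependent and discrete features.

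(a) **Expansion of the counterfactual mean.** Let the log-odds of treatment have independent $N(0,t)$ coefficients, with $t^2p\to0$. The target mean of any fixed function with a bounded third moment equals a radial reweighting plus a linear term, up to $O_P(t)$ (Theorem 1).

(b) **Exact intervals without an outcome model.** If also $t^2m\to0$ for $m$ held-out controls, an explicit ATT interval has asymptotically exact coverage on average over selection (Theorem 2). It allows any learner with bounded sixth residual moments and nondegenerate noise. On the scale of Yang et al., this covers every $\eta>1/2$.

(c) **Double robustness and efficiency.** With ridge regression in the proportional regime, the same interval is exact under the Gaussian outcome model of Yang et al., for any fixed target with bounded fourth moments. For $\eta<1$ and a suitable split, its variance matches the smallest risk over all weights (Theorem 3).

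(d) **The limit of extrapolation.** For Gaussian covariates with covariance $\Sigma$, bounded outcomes, comparable group sizes and $\log n_0=o(\sqrt p)$, the threshold for consistent estimation is $t^2\operatorname{tr}\Sigma^2=4\log n_0$ (Theorem 4). The exponent $1/2$ in (b) therefore cannot be lowered.

### 1.2 Related work

The closest work is on random distribution shift. Jeong and Rothenhäusler (2025) and Jin and Rothenhäusler (2026) treat a shift as a source of variance and estimate its strength from data. We use the same principle. Their perturbations are centred, independent across cells of the sample space, and have density ratios of bounded variance. They may also change the outcome law, which ours do not. In our logistic model the density ratio can have exponentially large variance, the perturbation is not centred, and only the linear part of the residual contributes to the extrapolation variance.

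Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024) treat fixed dense coefficients in proportional dimension. Their inference uses parametric regression models, bounded selection strength and, when $p>n_0$, a known or accurately estimated covariance. Brown (1990) showed that averaging over a random covariate mean makes shrinkage useful for a scalar target. Linero (2024) showed that independent priors on selection and outcomes restrict confounding, a point we return to in Corollary 1. Shen et al. (2023) study variance estimates that are robust to either of two sources of randomness in linear panel models.

Our estimator has the augmented form of Robins, Rotnitzky and Zhao (1994). Its quadratic statistics follow Chen and Qin (2010) and Dicker (2014). The proof uses the Gaussian-channel view of stochastic localisation (Eldan, 2013; Klartag and Putterman, 2023). Theorem 1 is related in spirit to the approximate linearity of typical projections (Hall and Li, 1993).

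## 2 Causal Setup and Random Selection

### 2.1 Causal target and covariate design

Let $P_0$ and $P_1$ be the laws of $(x,y(0),y(1))$ among controls and treated units. We assume that the conditional law of the potential outcomes given $x\in\mathbb R^p$ is the same in both groups. Given these laws, we observe $n_0$ independent copies of $(x,y(0))$ from $P_0$ and, independently, $n_1$ copies of $(x,y(1))$ from $P_1$. The target is
$$\tau=\mathbb E_1\{y(1)-y(0)\}.$$
Setting $y(1)\equiv0$ gives $\tau=-\mu_0$, where $\mu_0=\mathbb E_1y(0)$ is the counterfactual mean.

Write $\nu_0,\nu_1$ for the covariate means, $\Sigma,\Sigma_1$ for the covariances, and $\delta=\nu_1-\nu_0$. All laws may change along a sequence with $p\to\infty$, while the constant $K$ stays fixed. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_q$ is the norm of $L^q(P_0)$.

**Assumption 1 (Control covariates).** *We have $\operatorname{tr}\Sigma\ge p/K$. For some $\kappa\ge0$ and an independent $g_0\sim N(0,I_p)$, the vector $\xi=x+\kappa g_0$ satisfies the log-Sobolev inequality $\operatorname{Ent}\varphi^2(\xi)\le2K\,\mathbb E|\nabla\varphi(\xi)|^2$ for all smooth $\varphi$.*

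With $\kappa=0$, this covers strongly log-concave laws and their Lipschitz images, including Lipschitz random features of Gaussian inputs.

It also covers the design $x=\nu_0+\Sigma^{1/2}z$ of Yang et al., with bounded $\|\Sigma\|_{\rm op}$ and independent, uniformly sub-Gaussian $z_j$. Indeed, suppose $\mathbb E\exp\{(z_j-\tilde z_j)^2/a\}\le L$ for an independent copy $\tilde z_j$. Adding $N(0,2a)$ noise to $z_j$ then gives a log-Sobolev constant depending only on $(a,L)$ (Chen, Chewi and Niles-Weed, 2021, Theorem 2). Bounded constants are preserved by products, bounded linear maps and further Gaussian convolution.

### 2.2 Random selection

**Assumption 2 (Random logistic selection).** *For an unknown $t>0$, the vector $\theta\sim N(0,tI_p)$ is independent of the control sample, and $dP_1/dP_0\propto\exp(\theta^\top x)$. The law $P_0$ does not depend on $\theta$.*

This is a logistic propensity model in which the control population is held fixed. The response surfaces are deterministic, and probabilities refer to $\theta$ and to sampling.

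For Gaussian covariates, $\delta=\Sigma\theta$, so the scale of Yang et al. corresponds to $t\asymp n_0^{-\eta}$. The squared Mahalanobis distance is $D^2=\theta^\top\Sigma\theta\asymp tp$, and the $\chi^2$ divergence is $e^{D^2}-1$. The condition $t^2p\to0$ allows any $D=o(p^{1/4})$.

## 3 The Counterfactual Mean under Random Selection

Define the *radial tilt* $Q$ by
$$dQ/dP_0\propto\exp\{t|x-\nu_0|^2/2\}.$$

**Theorem 1 (Radial-linear expansion).** *Suppose Assumptions 1 and 2 hold and $t^2p\to0$. For every deterministic sequence $f=f(x,y(0),y(1))$ with $\|f\|_3\le K$,*
$$\mathbb E_1f=\mathbb E_Qf+\theta^\top\operatorname{Cov}_Q(f,x)+O_P(t).$$

No smoothness of $f$ is assumed. The first term is estimated by stable weights, because $dQ/dP_0\to1$ in every $L^q$. The second is exactly Gaussian, with variance $t|\operatorname{Cov}_Q(f,x)|^2$. This squared norm can be estimated even when the vector itself cannot.

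**Remark 1 (The radial term is needed).** Take $x\sim N(0,I_p)$ and $y(0)=(|x|^2-p)/\sqrt{2p}+\varepsilon$. Augment uniform weights on $m\asymp p$ held-out controls with any linear fit of bounded slope, trained on the other controls. The bias has magnitude $|\theta|^2/\sqrt{2p}+O_P(\sqrt t)$. When $tp\to\infty$, every interval of width $O_P(\sqrt t)$ around this estimate has coverage tending to zero.

## 4 Risk Estimation and Intervals

### 4.1 Radial weights and the risk estimate

Split the controls into a training fold $\mathrm T$ and an evaluation fold $\mathrm E$ of even size $m$, where $m\to\infty$ and $m\le K\min(|\mathrm T|,n_1)$. Pair the units within each fold.

For a control fold $J$, put $\Delta_J=\bar x_1-\bar x_J$ and $d_k=(x_{2k}-x_{2k-1})/\sqrt2$. Let $\widehat\Sigma_1$ and $\widehat\Sigma_J$ be the unbiased sample covariances. For a positive definite matrix $B$, define
$$\hat t(J,B)=\left[\frac{\Delta_J^\top B\Delta_J-\operatorname{tr}(B\widehat\Sigma_1)/n_1-\operatorname{tr}(B\widehat\Sigma_J)/|J|}{\operatorname{avg}_{k\ne l}\,(d_k^\top Bd_l)(d_k^\top d_l)}\right]_+ ,$$
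with value zero if the denominator vanishes. The numerator estimates $\delta^\top B\delta$ and the denominator estimates $\operatorname{tr}(B\Sigma^2)$.

**Algorithm 1 (Radially weighted augmentation).**

1. Using only $\mathrm T$, fit any function $\hat f$. Choose a positive definite $A$ with condition number $O_P(1)$, also using only $\mathrm T$. The default is $A=I_p$.
2. Set $s=\min\{\hat t(\mathrm T,I_p),p^{-1/2}\}$. On $\mathrm E$, form weights $\gamma_i\propto\exp(s|x_i-\bar x_{\mathrm T}|^2/2)$ that sum to one.
3. Form the residuals $e_i=y_i-\hat f(x_i)$. Let $\bar e_1$ and $\hat v_1$ be their treated sample mean and variance. Set $\hat e_0=\sum_{\mathrm E}\gamma_ie_i$ and $\hat\tau=\bar e_1-\hat e_0$.
4. On $\mathrm E$, compute
$$\hat c_k=\tfrac{m^2}{2}\gamma_{2k-1}\gamma_{2k}(e_{2k}-e_{2k-1})(x_{2k}-x_{2k-1}),\qquad \widehat U=\operatorname{avg}_{k\ne l}\hat c_k^\top\hat c_l .$$
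5. Report $\hat\tau\pm z_{1-\alpha/2}\widehat V^{1/2}$, where
$$\widehat V=\frac{\hat v_1}{n_1}+\sum_{\mathrm E}\gamma_i^2(e_i-\hat e_0)^2+\hat t(\mathrm E,A)\,[\widehat U]_+ .$$

The first two terms of $\widehat V$ are the usual sampling variances. The third is the extrapolation risk.

### 4.2 Intervals without an outcome model

Write $e(a)=y(a)-\hat f(x)$. Moments of $e(a)$ are taken with $\hat f$ held fixed.

**Assumption 3 (Residuals).** *We have $\mathbb E_0\operatorname{Var}\{y(0)\mid x\}\ge1/K$. After adding a constant to $\hat f$ if necessary, $\|e(0)\|_6+\|e(1)\|_6=O_P(1)$.*

If the outcomes have bounded sixth moments, the second condition holds for every bounded fit and every linear fit with slope of norm $O_P(1)$. The fit need not converge, and it may be tuned in any way within $\mathrm T$.

**Theorem 2 (Exact intervals for the ATT).** *Suppose Assumptions 1–3 hold and $t^2(p+m)\to0$. Let $c=\operatorname{Cov}_Q\{e(0),x\}$ and*
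$$V=t|c|^2+\frac{\operatorname{Var}_0e(1)}{n_1}+\frac{\operatorname{Var}_0e(0)}{m}.$$
*Then $\widehat V/V\to1$ in probability, and $(\hat\tau-\tau)/\widehat V^{1/2}\to N(0,1)$ in distribution.*

The theorem places no restriction on $p/n_0$. The width adapts to the learner, since $|c|\le C\|\hat f-\mathbb E\{y(0)\mid x\}\|_3$ by Lemma A.1. If this source error is $O_P(m^{-1/4})$, then $t|c|^2=o_P(1/m)$. The interval then has root-$m$ width, even when the two populations are asymptotically singular.

Assumption 2 prevents the response from aligning with $\theta$. The next result allows two kinds of systematic confounding.

**Corollary 1 (Systematic confounding).**

*(a) Suppose the conditions of Theorem 2 hold with $A=I_p$. Let $\mathcal L$ be a space of functions such that adding $h\in\mathcal L$ to the training outcomes adds $h$ to $\hat f$. The interval remains asymptotically exact when any $h\in\mathcal L$, chosen after seeing $\theta$, is added to both potential outcomes.*

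*(b) Consider a fixed number of independently sampled strata. Let each satisfy the conditions of Theorem 2 with its own $P_0$ and with common $\theta$ and $m$. For fixed probability weights $\pi_j$, estimate $\sum_j\pi_j\tau_j$ by $\sum_j\pi_j\hat\tau_j$. In $\widehat V$, sum the sampling terms with weights $\pi_j^2$, take $\hat t$ from any one stratum, and compute $\widehat U$ from $\sum_j\pi_j\hat c_{k,j}$. The resulting interval is asymptotically exact.*

Part (a) applies to any unpenalised block of a regression. For example, take least squares on all covariates, with bounded sixth outcome moments and a training covariance whose smallest eigenvalue stays away from zero. Linear confounding is then completely unrestricted.

### 4.3 Double robustness and efficiency

We now drop Assumption 2 and adopt the outcome model of Yang et al.

**Assumption 4 (Random-effects outcomes).**

*(a) We have $p\asymp n_0\asymp n_1$ and $y(0)=\alpha_0+x^\top\beta+\varepsilon$. Here $\beta\sim N(0,r^2I_p/p)$, the errors $\varepsilon\sim N(0,\sigma^2)$ and the covariates are independent, and $r,\sigma>0$ are fixed.*

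*(b) Treated outcomes are $y(1)=\iota(\alpha_0+x^\top\beta)+\zeta$ with $\iota\in\{0,1\}$. The treated pairs $(x,\zeta)$ have a deterministic law and are independent of $\beta$. The central fourth moments of $\zeta$, and of $a^\top x$ for all unit vectors $a$, are at most $K$.*

Let $X_c$ and $y_c$ be the centred training data. Put $S=X_c^\top X_c$ and $\lambda=p\sigma^2/r^2$. Given a penalty $\hat\lambda$ computed from $(X_c,y_c)$, take
$$\hat f(x)=x^\top\hat\beta,\qquad\hat\beta=(S+\hat\lambda I_p)^{-1}X_c^\top y_c,\qquad A=(S+\hat\lambda I_p)^{-1}.\tag{1}$$
Let $X_0$ be the full control design. The smallest conditional prediction risk for $\mu_0$ over all normalised weights is
$$R^*=\min_{\mathbf 1^\top\gamma=1}\Big\{\frac{r^2}{p}|X_0^\top\gamma-\nu_1|^2+\sigma^2|\gamma|^2\Big\}.$$
The minimising weights use every control and the true values of $\nu_1$, $r$ and $\sigma$.

**Theorem 3 (Validity and efficiency under the outcome model).** *Suppose Assumptions 1 and 4 hold and $m/\sqrt p\to\infty$. Run Algorithm 1 with (1), where $\hat\lambda/\lambda\to1$ in probability.*

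*(a) The statistic $(\hat\tau-\tau)/\widehat V^{1/2}$ converges in distribution to $N(0,1)$.*

*(b) If also $m/p\to0$ and $m|\delta|^2/p\to\infty$, then $\widehat V/R^*\to1$ in probability.*

The spectral quasi-likelihood of Yang et al. supplies a suitable penalty. It is consistent under their design when $(r^2,\sigma^2)$ is interior to its compact search set. That set also keeps $\hat\lambda\asymp p$ when the outcome model is wrong, so Theorem 2 applies to (1) for outcomes with bounded sixth moments. One interval is therefore exact under either of two models: random selection with arbitrary outcomes, or random outcomes with arbitrary selection.

For $\eta<1$, part (b) applies with $m\asymp n_0/\log n_0$. The risk of Yang et al. is at least $R^*$ for all base weights and penalties. Protection against a wrong outcome model thus costs no asymptotic length. Their coverage is conditional on the covariates and needs only finitely many design moments, whereas ours is unconditional and uses Assumption 1.

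## 5 The Limit of Model-Free Extrapolation

As $t^2p$ grows, the average target moves to a shell that contains no controls. For Gaussian covariates, this transition can be located exactly.

**Theorem 4 (Sharp threshold).** *Suppose Assumptions 1 and 2 hold with Gaussian control covariates. Let $0\le y(0)\le1$, $n_0\to\infty$ and $\log n_0=o(\sqrt p)$. Put*
$$\mathcal H=\frac{t^2\operatorname{tr}\Sigma^2}{4\log n_0}.$$

*(a) If $\liminf\mathcal H>1$, there are two deterministic response surfaces such that every estimator satisfies $\liminf\max\mathbb P(|\hat\mu_0-\mu_0|\ge1/3)\ge1/2$, where the maximum is over the two surfaces. This holds even if $\theta$, $t$, $\nu_0$ and $\Sigma$ are known.*

*(b) If $\limsup\mathcal H<1$ and $m\asymp|\mathrm T|\asymp n_1$, then $\sum_{\mathrm E}\gamma_iy_i-\mu_0\to0$ in probability for every outcome law. Here the weights use the uncapped value $s=\hat t(\mathrm T,I_p)$.*

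For $\Sigma=I_p$, the threshold is at Mahalanobis distance $(4p\log n_0)^{1/4}$, compared with $\sqrt{2\log n_0}$ for a fixed shift. When $p\asymp n_0\asymp n_1$ and $t\asymp n_0^{-\eta}$, consistent estimation over all bounded outcomes is possible exactly when $\eta\ge1/2$.

## 6 Discussion

Under random selection, extrapolation risk can be estimated without modelling the outcome. Overlap is needed only for the average target, and one radial weight reaches it. The exponent $\eta=1/2$ plays no special role under a linear outcome model, but it marks the point beyond which some restriction on the response becomes necessary.

The coverage in Theorem 2 is an average over $\theta$ and is not guaranteed for each $\theta$. The selection coefficients are Gaussian with a common variance, and the covariance spectrum is bounded. We have not constructed exact intervals in the window $1\lesssim t^2p\lesssim\log n_0$, and we have not studied finite-sample performance.

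# Appendices

**Organisation.** Appendix A develops the concentration and localisation tools. Appendix B proves the main results.

**Notation.** We translate the covariates so that $\nu_0=0$. A tilde denotes an independent copy. Constants $C$ depend only on $K$ and on fixed moment orders. Bounds for deterministic functions or matrices depend only on their norms, so they apply conditionally to independent random inputs with norms $O_P(1)$.

## A Concentration and Localisation Tools

The log-Sobolev inequality has two standard consequences (Bakry, Gentil and Ledoux, 2014, Chapter 5). The Poincaré inequality is $\operatorname{Var}\varphi(\xi)\le K\mathbb E|\nabla\varphi(\xi)|^2$. Herbst's bound is $\log\mathbb Ee^{u(F-\mathbb EF)}\le Ku^2/2$ for $1$-Lipschitz $F=F(\xi)$.

It follows that $\Sigma+\kappa^2I_p\preceq KI_p$ and $\operatorname{tr}\Sigma^2\asymp p$. Averaging $\mathbb Ee^{v^\top\xi}\le e^{K|v|^2/2}$ over $v\sim N(0,aI_p)$ gives
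$$\mathbb Ee^{a|\xi|^2/2}\le(1-aK)^{-p/2},\qquad0\le a<1/K.\tag{A.1}$$

### A.1 Radial tilts

For $0\le s\le2p^{-1/2}$ and $|v|\le1$, let $w_{s,v}\propto\exp(s|x|^2/2+v^\top x)$, normalised to have mean one. A subscript $w$ denotes moments under $wP_0$.

**Lemma A.1 (Moments and tilts).** *Under Assumption 1, the following hold for fixed $q$ and large $p$. They also hold with $\xi$ in place of $x$.*

*(a) $\|a^\top x\|_q\le C|a|$, $\ \|x^\top M\tilde x\|_q\le C\sqrt p\|M\|_{\rm op}$, and $\operatorname{Var}(x^\top Mx)\le C\|M\|_F^2$.*

*(b) $\|w_{s,v}\|_q\le C$ and $\|w_{s,v}-w_{s',v'}\|_q\le C(\sqrt p|s-s'|+|v-v'|)$.*

*(c) For any two such densities $w$ and $w'$,*
$$|\mathbb E_wx|+\|\operatorname{Cov}_w(x)-\operatorname{Cov}(x)\|_F\le C\|w-1\|_2,$$
$$|\mathbb E_wf-\mathbb E_{w'}f|+|\operatorname{Cov}_w(f,x)-\operatorname{Cov}_{w'}(f,x)|\le C\|f\|_3\|w-w'\|_6 .$$

*Proof.* By Herbst's bound, linear forms in $\xi$ are sub-Gaussian, and so is $R=|\xi|-\mathbb E|\xi|$. Also $\mathbb E|\xi|\le\sqrt{Kp}$. These facts and the Poincaré inequality give (a) for $\xi$. Since
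$$|\xi|^2-\mathbb E|\xi|^2=2R\,\mathbb E|\xi|+R^2-\mathbb ER^2,$$
each fixed exponential moment of $(|\xi|^2-\mathbb E|\xi|^2)/\sqrt p$ is bounded for large $p$. Centred linear and quadratic forms in $x$ are conditional expectations of those in $\xi$. Jensen's inequality therefore transfers all these bounds to $x$.

For (b), write $w=e^\ell/\mathbb Ee^\ell$ with $\ell=s(|x|^2-\operatorname{tr}\Sigma)/2+v^\top x$. Then $\mathbb Ee^\ell\ge1$, and $e^\ell$ has bounded moments. Along the segment between two parameter values, the derivative of $w$ is $w(\dot\ell-\mathbb E_w\dot\ell)$. Apply Hölder's inequality and integrate.

For (c), duality and (a) give $|\mathbb E(hx)|+\|\mathbb E\{h(xx^\top-\Sigma)\}\|_F\le C\|h\|_2$ for every $h$. Apply this to $h=w-1$, $h=w-w'$ and $h=(w-w')f$, and use Hölder's inequality. ∎

The next argument is a quantitative case of the perturbation theory of Aida and Shigekawa (1994).

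**Lemma A.2 (Poincaré inequality for the radial tilt).** *Let $\rho\propto e^{t|\xi|^2/2}$ have mean one, and suppose $10K^2t^2p\le1$. Then $\operatorname{Var}_\rho\varphi\le4K\mathbb E_\rho|\nabla\varphi|^2$ for every smooth $\varphi$ with polynomially bounded gradient.*

*Proof.* Put $\psi=(\varphi-b)\sqrt\rho$, with $b$ chosen so that $\mathbb E\psi=0$. The energy $\Gamma=\mathbb E|\nabla\psi|^2$ is finite by (A.1), and $\mathbb E\psi^2\le K\Gamma$.

Apply the entropy inequality $\mathbb E(\psi^2G)\le\operatorname{Ent}\psi^2+\mathbb E\psi^2\log\mathbb Ee^G$ with $G=|\xi|^2/(4K)$. With (A.1), it gives
$$\mathbb E(|\xi|^2\psi^2)\le4K(2K+pK/2)\Gamma\le10K^2p\,\Gamma .$$
Since $\nabla\psi=\sqrt\rho\,\nabla\varphi+t\xi\psi/2$, we obtain $\Gamma\le2\mathbb E_\rho|\nabla\varphi|^2+5K^2t^2p\,\Gamma$. Hence $\operatorname{Var}_\rho\varphi\le\mathbb E\psi^2\le K\Gamma\le4K\mathbb E_\rho|\nabla\varphi|^2$. ∎

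### A.2 Linearity of a weak Gaussian channel

**Lemma A.3 (Second-order bound).** *Let $\xi$ be any centred random vector satisfying a Poincaré inequality with constant $L$. Let $f$ be a centred, square-integrable variable on the same space. Put $\theta=t\xi+\sqrt t\,g$, where $g\sim N(0,I_p)$ is independent of $(\xi,f)$. Then:*

*(a) $\operatorname{sd}\{\mathbb E(f\mid\theta)-\theta^\top\operatorname{Cov}(f,\xi)\}\le3Lt\operatorname{sd}(f)$.*

*(b) For every matrix $M$, the variable $\theta^\top M\,\mathbb E(\xi\mid\theta)$ has mean $t\operatorname{tr}\{M\operatorname{Cov}(\xi)\}$ and standard deviation at most $4Lt\|M\|_F$.*

*Proof.* By duality, it suffices to bound covariances with a bounded $h=h(\theta)$ of mean zero and variance one. Let $H(z)=\mathbb E\,h(tz+\sqrt t\,g)$. Differentiating the Gaussian density gives
$$\nabla H(\xi)=\sqrt t\,\mathbb E(gh\mid\xi),\qquad\nabla^2H(\xi)=t\,\mathbb E\{(gg^\top-I_p)h\mid\xi\}.$$
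The variables $g_jg_k$ for $j<k$ and $(g_j^2-1)/\sqrt2$ are orthonormal. Bessel's inequality therefore gives $\mathbb E\|\nabla^2H\|_F^2\le2t^2$. With $a=\mathbb E\nabla H$, two applications of the Poincaré inequality yield
$$\mathbb E|\nabla H-a|^2\le2Lt^2,\qquad\mathbb E(H-a^\top\xi)^2\le2L^2t^2 .$$

For (a), let $c=\mathbb E(f\xi)$, so that $|c|\le\sqrt L\operatorname{sd}(f)$. We have $\mathbb E(fh)=\mathbb E(fH)$ and $\mathbb E(\theta h)=t\,\mathbb E(\xi h)+a$. Thus
$$\mathbb E\{(f-c^\top\theta)h\}=\mathbb E\{f(H-a^\top\xi)\}-t\,\mathbb E(c^\top\xi\,h).$$
The right side is at most $(\sqrt2+1)Lt\operatorname{sd}(f)$ in absolute value.

For (b), the mean is $\mathbb E\,\theta^\top M\xi=t\,\mathbb E\,\xi^\top M\xi$. Since $\mathbb E\xi=0$,
$$\mathbb E(\theta^\top M\xi\,h)=t\operatorname{Cov}(\xi^\top M\xi,H)+\mathbb E\{(M\xi)^\top(\nabla H-a)\}.$$
The Poincaré inequality gives $\operatorname{Var}(\xi^\top M\xi)\le4L^2\|M\|_F^2$ and $\mathbb E|M\xi|^2\le L\|M\|_F^2$. The right side is therefore at most $(2+\sqrt2)Lt\|M\|_F$ in absolute value. ∎

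## B Proofs of the Main Results

### B.1 Proof of Theorem 1

**Step 1: Representation as a posterior.** Extend $P_0$ to include $g_0$, and let $Q'=\rho P_0$ with $\rho$ as in Lemma A.2. Under $Q'$, generate $\theta=t\xi+\sqrt t\,g$. We have
$$t|\xi|^2/2-|\theta-t\xi|^2/(2t)=\theta^\top\xi-|\theta|^2/(2t).$$
The conditional law given $\theta$ is therefore the tilt of $P_0$ by $e^{\theta^\top x}e^{\kappa\theta^\top g_0}$. In particular,
$$\mathbb E(f\mid\theta)=\mathbb E_1f,\qquad\mathbb E(\xi\mid\theta)=\delta+\kappa^2\theta.\tag{B.1}$$

**Step 2: Change of measure.** In this construction, the density of $\theta$ relative to $N(0,tI_p)$ is $Z(\theta)=\mathbb E_\rho e^{\theta^\top\xi-t|\xi|^2/2}$. Under $N(0,tI_p)$, the Cauchy–Schwarz inequality, Herbst's bound and (A.1) give
$$\mathbb EZ^2=\mathbb E(\rho\tilde\rho\,e^{t\xi^\top\tilde\xi})\le\|\rho\|_2^2\,(1-4K^2t^2)^{-p/4}\to1 .$$
Here $\|\rho-1\|_2=O(t\sqrt p)$ by Lemma A.1. Thus $Z\to1$ in $L^2$, and the two laws of $\theta$ merge in total variation. Every $O_P$ bound transfers between them.

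**Step 3: Linearisation.** Put $\bar\xi=\mathbb E_\rho\xi$, so that $|\bar\xi|=O(t\sqrt p)$. Also $\mathbb E_\rho f^2\le\|\rho\|_3\|f\|_3^2\le C$. Apply Lemmas A.2 and A.3(a) under $Q'$, after centring. They give
$$\mathbb E_1f=\mathbb E_\rho f+(\theta-t\bar\xi)^\top\operatorname{Cov}_\rho(f,\xi)+O_P(t).$$
The covariance has bounded norm, so the term involving $t\bar\xi$ is $o(t)$.

Integrate out $g_0$. Under $Q'$, the variables $(x,y(0),y(1))$ have density $w_{t',0}$, where $t'=t/(1-t\kappa^2)$. The conditional mean of $\xi$ given these variables is $x/(1-t\kappa^2)$. Since $\sqrt p\,|t'-t|=o(t)$, Lemma A.1 gives
$$\mathbb E_\rho f=\mathbb E_Qf+o(t),\qquad|\operatorname{Cov}_\rho(f,\xi)-\operatorname{Cov}_Q(f,x)|=O(t).$$
The last difference is deterministic, so its inner product with $\theta$ is $O_P(t^{3/2})$. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

**Lemma B.1 (Geometry of the shift).** *Under the conditions of Theorem 1, $\operatorname{tr}\Sigma_1^2=O_P(p)$. For deterministic symmetric $B$ of bounded operator norm,*
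$$\delta^\top B\delta=t\operatorname{tr}(B\Sigma^2)+O_P(t\sqrt p).$$

*Proof.* We use the construction of Appendix B.1. For $\theta\sim N(0,tI_p)$, Hölder's inequality gives
$$\mathbb E\{Z^2\|\mathbb E(\xi\xi^\top\mid\theta)\|_F^2\}=\mathbb E\{\rho\tilde\rho\,(\xi^\top\tilde\xi)^2e^{t\xi^\top\tilde\xi}\}=O(p).$$
The first claim follows because $0\preceq\Sigma_1\preceq\mathbb E(\xi\xi^\top\mid\theta)$ and $Z\to1$.

Let $\Sigma'=\operatorname{Cov}_\rho(\xi)$. Lemma A.1(c) gives $\|\Sigma'-\Sigma-\kappa^2I_p\|_F=O(t\sqrt p)$. Apply Lemma A.3(a) to each coordinate of $\xi$, and Lemma A.3(b) to a matrix $M$ of bounded operator norm. By (B.1),
$$|\delta+\kappa^2\theta-\bar\xi-\Sigma'(\theta-t\bar\xi)|=O_P(t\sqrt p),$$
$$(\theta-t\bar\xi)^\top M(\delta+\kappa^2\theta-\bar\xi)=t\operatorname{tr}(M\Sigma')+O_P(t\sqrt p).$$
The first line gives $|\delta-\Sigma\theta|=O_P(t\sqrt p)$, and hence $|\delta|=O_P(\sqrt{tp})$.

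In the second line, the terms containing $\bar\xi$ are $o_P(t\sqrt p)$. Replacing $\Sigma'$ by $\Sigma+\kappa^2I_p$ costs $O(t^2p)=o(t\sqrt p)$. Also $\theta^\top M\theta=t\operatorname{tr}M+O_P(t\sqrt p)$. Therefore
$$\theta^\top M\delta=t\operatorname{tr}(M\Sigma)+O_P(t\sqrt p).$$
Substitute these bounds into the identity
$$\delta^\top B\delta=2\theta^\top\Sigma B\delta-\theta^\top\Sigma B\Sigma\theta+(\delta-\Sigma\theta)^\top B(\delta-\Sigma\theta).\qquad∎$$

**Lemma B.2 (Estimating the shift).** *Suppose Assumption 1 holds and $\operatorname{tr}\Sigma_1^2=O_P(p)$. Let $B$ have condition number $O_P(1)$ and be independent of fold $J$, of $P_1$ and of the treated covariates. With $t_B=\delta^\top B\delta/\operatorname{tr}(B\Sigma^2)$,*
$$\hat t(J,B)-t_B=O_P\Big(\frac{t_B}{\sqrt m}+\frac{\sqrt{t_B}}{\sqrt m\,p^{1/4}}+\frac1{m\sqrt p}\Big)=o_P(t_B+1/m).$$

*Here only the covariate marginal of $P_1$ is involved.*

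*Proof.* Scale $B$ to have smallest eigenvalue one, and condition on $B$ and the treated covariate law. The denominator is a U-statistic with mean $\operatorname{tr}(B\Sigma^2)\asymp p$. Its kernel has second moment $O_P(p^2)$ by Lemma A.1(a). Its relative error is therefore $O_P(m^{-1/2})$.

Let $z_i$ denote covariates centred at their population means. The numerator equals
$$\delta^\top B\delta+2\delta^\top B(\bar z_1-\bar z_J)-2\bar z_1^\top B\bar z_J$$
plus the two within-sample averages of $z_i^\top Bz_j$ over $i\ne j$. Since $\|\Sigma_1\|_{\rm op}=O_P(\sqrt p)$, the linear term has variance $O_P(|\delta|^2\sqrt p/m)$. The three bilinear terms have mean zero and variance $O_P(p/m^2)$. Finally, $|\delta|^2=O_P(pt_B)$, and taking the positive part cannot increase the error. ∎

In Algorithm 1, $\gamma_i\propto w(x_i)$ with $w=w_{s,-s\bar x_{\mathrm T}}$. We have $|\bar x_{\mathrm T}|=O_P(\sqrt{p/m})$ and $s\le p^{-1/2}$. Lemma A.1 therefore applies to $w$ with probability tending to one.

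**Lemma B.3 (Evaluation fold).** *Suppose Assumption 1 holds and $e=e(0)$ satisfies $\|e\|_6=O_P(1)$. Put*
$$G_3=\frac1m\sum_{\mathrm E}w_i(e_i-\mathbb E_we),\qquad v_w=\mathbb E_0\{w^2(e-\mathbb E_we)^2\}.$$
*Then*
$$\hat e_0=\mathbb E_we+G_3+O_P(1/m),\qquad m\sum_{\mathrm E}\gamma_i^2(e_i-\hat e_0)^2=v_w+o_P(1),$$
$$\widehat U=|\operatorname{Cov}_w(e,x)|^2+O_P(m^{-1/2}+\sqrt p/m).$$

*Proof.* Condition on everything except the evaluation units. We have $\gamma_i=w_i/(m\bar w)$ with $\bar w=1+O_P(m^{-1/2})$. The variable $w(e-\mathbb E_we)$ has fourth moment $O_P(1)$. The first two claims follow from Chebyshev's inequality.

The vectors $\bar w^2\hat c_k$ are independent copies of $w\tilde w(e-\tilde e)(x-\tilde x)/2$. Their mean is $\operatorname{Cov}_w(e,x)$, which has norm $O_P(1)$. By Hölder's inequality and Lemma A.1, their covariance has operator norm $O_P(1)$. The linear and degenerate parts of $\bar w^4\widehat U$ therefore have variances $O_P(1/m)$ and $O_P(p/m^2)$. ∎

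*Proof of Theorem 2.*

**Step 1: The weights.** Let $\hat t$ denote either $\hat t(\mathrm T,I_p)$ or $\hat t(\mathrm E,A)$. Lemmas B.1 and B.2 give $\hat t=t+o_P(t+1/m)$. Since $t^2(p+m)\to0$, they also give
$$\sqrt p\,|\hat t-t|=O_P\Big(t+\frac{t\sqrt p+(t\sqrt p)^{1/2}}{\sqrt m}+\frac1m\Big)=o_P(m^{-1/2}).\tag{B.2}$$
The cap on $s$ is thus inactive with probability tending to one, and $|s\bar x_{\mathrm T}|=o_P(m^{-1/2})$. Lemma A.1 then yields
$$|\mathbb E_we(0)-\mathbb E_Qe(0)|+|\operatorname{Cov}_w\{e(0),x\}-c|=o_P(m^{-1/2}),\qquad v_w=\operatorname{Var}_0e(0)+o_P(1).$$

**Step 2: Expansion.** We have $\tau=\mathbb E_1e(1)-\mathbb E_1e(0)$. Apply Theorem 1 to $e(0)$, conditionally on $\mathrm T$. With Lemma B.3, this gives
$$\hat\tau-\tau=G_1+G_2-G_3+o_P(m^{-1/2}),\qquad G_1=\theta^\top c,\quad G_2=\bar e_1-\mathbb E_1e(1).\tag{B.3}$$
The remainder is negligible because $V\ge1/(Km)$.

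**Step 3: Normality.** Theorem 1, applied to $e(1)$ and $e(1)^2$, and Lemma A.1 give $\operatorname{Var}_1e(1)=\operatorname{Var}_0e(1)+o_P(1)$. Also $\mathbb E_1e(1)^4=O_P(1)$, because its mean in the construction of Appendix B.1 is $\mathbb E_\rho e(1)^4\le C\|e(1)\|_6^4$.

Let $\mathcal F_0$ be generated by $\mathrm T$. Let $\mathcal F_1$ add $\theta$, and let $\mathcal F_2$ add the treated sample. Write $V_1,V_2,V_3$ for the three terms of $V$, all of which are $\mathcal F_0$-measurable. For each real $u$,
$$\mathbb E\{e^{iuG_j/\sqrt V}\mid\mathcal F_{j-1}\}=e^{-u^2V_j/(2V)}+o_P(1),\qquad j=1,2,3.\tag{B.4}$$
For $j=1$ this is exact. For $j=2,3$, $G_j$ is a conditionally centred i.i.d. average whose summands have third moments $O_P(1)$. Since $(n_1V)^{-1}$ and $(mV)^{-1}$ are bounded, a Taylor expansion of the characteristic function gives (B.4). Conditioning successively on $\mathcal F_2$, $\mathcal F_1$ and $\mathcal F_0$ shows that $(\hat\tau-\tau)/\sqrt V\to N(0,1)$.

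**Step 4: Variance estimation.** By Step 3 and Lemma B.3, the sampling terms of $\widehat V$ sum to $V_2+V_3+o_P(1/m)$. By Step 1, $\hat t\sqrt p$ and $\hat t\sqrt m$ are both $o_P(1)$. Since $|c|=O_P(1)$,
$$\hat t\,[\widehat U]_+=\hat t\,|c|^2+\hat t\,O_P(m^{-1/2}+\sqrt p/m)=t|c|^2+o_P(V).\qquad∎$$

*Proof of Corollary 1.* In (a), adding $h$ changes none of the residuals, the weights or $\tau$.

In (b), sum (B.3) over the strata. Then $G_1=\theta^\top\sum_j\pi_jc_j$, and the sampling terms are conditionally independent across strata, so Step 3 applies. The cross-stratum averages in $\widehat U$ obey the same variance bounds as in Lemma B.3. Hence $\widehat U=|\sum_j\pi_jc_j|^2+O_P(m^{-1/2}+\sqrt p/m)$, and Step 4 applies. ∎

### B.3 Proof of Theorem 3

In this proof, $t$ denotes the deterministic number $|\delta|^2/\operatorname{tr}\Sigma^2$. Constants cancel from $\hat\tau-\tau$ and $\widehat V$. We may therefore take $e(0)=x^\top b+\varepsilon$, where $b=\beta-\hat\beta$.

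**Step 1: The ridge error.** Write $\hat\beta_k$ for the ridge slope with penalty $k$. Let $\mathcal F_0$ be generated by the training covariates and $y_c$. Given $\mathcal F_0$ and the treated covariates,
$$b_*=\beta-\hat\beta_\lambda\sim N(0,\Omega),\qquad\Omega=\sigma^2(S+\lambda I_p)^{-1}.$$
An $n\times p$ matrix with independent, centred, uniformly sub-Gaussian rows has operator norm $O_P(\sqrt n+\sqrt p)$ (Vershynin, 2012, Remark 5.40). Hence $\|S\|_{\rm op}=O_P(p)$. All eigenvalues of $\Omega$ are then of order $1/p$ in probability, and $A$ has condition number $O_P(1)$.

Let $d$ be a vector that depends only on the covariates. Given the covariates, $X_c^\top y_c$ is centred with covariance $\sigma^2S(S+\lambda I_p)/\lambda$. Thus $d^\top\partial_k\hat\beta_k$ has conditional second moment at most $8\sigma^2|d|^2/\lambda^3$ for $k\in[\lambda/2,2\lambda]$. With probability tending to one, the Cauchy–Schwarz inequality gives
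$$|d^\top(b-b_*)|^2\le|\hat\lambda-\lambda|\int_{\lambda/2}^{2\lambda}(d^\top\partial_k\hat\beta_k)^2\,dk=o_P(|d|^2/p).$$
Summing the same inequality over an orthonormal basis gives $|b-b_*|=o_P(1)$. In particular, $|b|+|\hat\beta|=O_P(1)$, so Lemma B.3 applies.

**Step 2: Expansion.** We have $\mathbb E_1e(0)-\mathbb E_we(0)=b^\top(\delta-\mathbb E_wx)$. The vector $\mathbb E_wx$ depends only on the covariates and has norm $O_P(s\sqrt p)$. Step 1 gives $b^\top\mathbb E_wx=O_P(s)$. By Lemma B.2,
$$s^2\le p^{-1/2}\,\hat t(\mathrm T,I_p)=o_P(t+1/m).$$
Hence the expansion (B.3) holds with $G_1=\delta^\top b_*$ and remainder $o_P\{(t+1/m)^{1/2}\}$.

Given $\mathcal F_0$, the quantities $\operatorname{Var}_0e(0)$ and $\operatorname{Var}_1e(1)$ are polynomials of degree at most two in $b_*$. Their coefficient matrices have operator norm $O_P(1)$, and their linear coefficients have norm $O_P(1)$. Since $\|\Omega\|_{\rm op}=O(1/p)$, they differ by $o_P(1)$ from their conditional means $\bar v_0$ and $\bar v_1$. Define
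$$V=\delta^\top\Omega\delta+\bar v_1/n_1+\bar v_0/m.$$
This is $\mathcal F_0$-measurable. It has order $t+1/m$ in probability, because $\bar v_0\ge\sigma^2$.

**Step 3: Extrapolation variance.** Here $\operatorname{Cov}_w\{e(0),x\}=\operatorname{Cov}_w(x)\,b$. The matrix $\operatorname{Cov}_w(x)-\Sigma$ depends only on the covariates and has Frobenius norm $O_P(1)$. By Step 1, its product with $b$ has norm $o_P(1)$. Also $|\Sigma b|^2=\operatorname{tr}(\Omega\Sigma^2)+o_P(1)$, and this trace has order one. Lemma B.3 and $m/\sqrt p\to\infty$ give
$$\widehat U=\{1+o_P(1)\}\operatorname{tr}(\Omega\Sigma^2).$$
Since $\hat\lambda/\lambda\to1$, we have $t_A=\{1+o_P(1)\}t_\Omega$. Lemma B.2 now yields
$$\hat t(\mathrm E,A)[\widehat U]_+=\delta^\top\Omega\delta+o_P(V).$$

**Step 4: Normality.** By passing to subsequences, it suffices to treat two cases.

If $t\sqrt p$ stays away from zero, then $mt\to\infty$. The terms $G_2$ and $G_3$ are $O_P(m^{-1/2})$, and their variance estimates are $O_P(1/m)$. All are negligible, and $G_1$ is conditionally Gaussian.

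If $t\sqrt p\to0$, then $s\sqrt p=o_P(1)$, so $v_w=\bar v_0+o_P(1)$. The treated residual has central fourth moment $O_P(1)$. Thus (B.4) holds, with $\beta$ in place of $\theta$ in $\mathcal F_1$, and the sampling variances are estimated with error $o_P(1/m)$.

In both cases $\widehat V/V\to1$, and part (a) follows.

**Step 5: Efficiency.** Under the conditions of (b), $V/(\delta^\top\Omega\delta)\to1$ and $|\delta|\to\infty$. Let $S_0$ and $\bar x_0$ be the centred scatter matrix and the mean of all controls. Put $M=(S+\lambda I_p)^{-1}$ and $M_0=(S_0+\lambda I_p)^{-1}$. Solving the quadratic minimisation and using $|\bar x_0|=O_P(1)$ gives
$$R^*=\sigma^2/n_0+\sigma^2(\delta-\bar x_0)^\top M_0(\delta-\bar x_0)=\sigma^2\delta^\top M_0\delta+o_P(t).$$
We also have
$$0\preceq S_0-S\preceq\sum_{\mathrm E}(x_i-\bar x_{\mathrm T})(x_i-\bar x_{\mathrm T})^\top,\qquad0\preceq M-M_0\preceq M(S_0-S)M .$$
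Given the training covariates, $\delta^\top(M-M_0)\delta$ therefore has mean at most $m(K+|\bar x_{\mathrm T}|^2)|\delta|^2/\lambda^2=o_P(t)$. Hence $R^*=\delta^\top\Omega\delta+o_P(t)$, which proves (b). ∎

### B.4 Proof of Theorem 4

Given $\theta$, the treated covariates are $N(\Sigma\theta,\Sigma)$. Averaged over $\theta$, they have law $\bar P=N(0,\Sigma+t\Sigma^2)$.

**Part (a).** Choose $\epsilon>0$ with $\liminf\mathcal H>1+\epsilon$. Put $u=(1+\epsilon)\log n_0$ and
$$\mathcal B=\{x:|x|^2>\operatorname{tr}\Sigma+2\|\Sigma\|_F\sqrt u+2Ku\}.$$
Lemma 1 of Laurent and Massart (2000) gives $P_0(\mathcal B)\le e^{-u}$. With probability tending to one, no control lies in $\mathcal B$.

Under $\bar P$, $|x|^2$ has mean $\operatorname{tr}\Sigma+t\|\Sigma\|_F^2$ and standard deviation at most $\sqrt2(1+Kt)\|\Sigma\|_F$. We have $t\|\Sigma\|_F=2\sqrt{\mathcal H\log n_0}$ and $u=o(\|\Sigma\|_F)$. The mean therefore exceeds the threshold by at least a fixed positive multiple of $t\|\Sigma\|_F^2$. Both $t\|\Sigma\|_F$ and $\|\Sigma\|_F$ diverge, so Chebyshev's inequality gives $\bar P(\mathcal B)\to1$. Hence $P_1(\mathcal B)\to1$ in probability.

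Compare $y(0)=0$ with $y(0)=\mathbf 1_{\mathcal B}(x)$, using the same $\theta$, covariates and treated outcomes. The two data sets coincide with probability tending to one, while $\mu_0$ equals $0$ and $1-o_P(1)$ respectively. The two error probabilities therefore sum to at least $1-o(1)$.

**Part (b).** Here $t\sqrt p=O(\sqrt{\log n_0})$, so $t\to0$ and $t^2\sqrt p\to0$. Since $\delta=\Sigma\theta$, we have $t_{I_p}=t+O_P(t/\sqrt p)$. Lemma B.2 gives $\sqrt p|s-t|=o_P(1)$, and hence $s|\bar x_{\mathrm T}|=o_P(1)$.

Write $x=\Sigma^{1/2}z$, and let $w\propto\exp(s|x-\bar x_{\mathrm T}|^2/2)$ have mean one. Under $wP_0$, the vector $z$ is Gaussian, with covariance $(I_p-s\Sigma)^{-1}$ and mean of norm $o_P(1)$. Under $\bar P$, it is $N(0,I_p+t\Sigma)$. The two covariances differ in Frobenius norm by at most $C\sqrt p(|s-t|+s^2)=o_P(1)$. The two laws thus merge in total variation, and
$$\mathbb E_wy(0)=\mathbb E\mu_0+o_P(1).$$
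The gradient of $\mu_0$ in $\theta$ is $\operatorname{Cov}_1\{y(0),x\}$, which has norm at most $\sqrt K$. The Gaussian Poincaré inequality gives $\operatorname{Var}\mu_0\le Kt\to0$.

It remains to control the importance-sampling error, for which we truncate as in Chatterjee and Diaconis (2018). Under $wP_0$, the mean of $\log w$ is a Gaussian Kullback–Leibler divergence, equal to
$$\{1+o_P(1)\}s^2\operatorname{tr}\Sigma^2/4+o_P(1)=\{\mathcal H+o_P(1)\}\log n_0 .$$
Its variance is $O_P(s^2p+1)=O_P(\log n_0)$. For small $\epsilon>0$ and $L=n_0^{1-\epsilon}$, it follows that $\mathbb P_w(w>L)=o_P(1)$.

Split the average according to whether $w\le L$. For any $|f|\le1$, conditionally on $w$,
$$\mathbb E\Big|\frac1m\sum_{\mathrm E}w_if_i-\mathbb E_wf\Big|\le\sqrt{L/m}+2\,\mathbb P_w(w>L)=o_P(1).$$
Apply this to $f=y(0)$ and to $f=1$, and take the ratio. ∎
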